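# Necessary and sufficient conditions for asymptotic normality of $L_k$-distances between the empirical distribution function and its concave majorant

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F_n$ be the empirical distribution function of a sample from an arbitrary non-increasing density $f$ on $(0,\infty)$, and let $\hat F_n$ be its least concave majorant. For $1\le k<\infty$ and weights $g$ that satisfy a Muckenhoupt condition (always met by $g=f$), we find the exact order of the variance of $\int(\hat F_n-F_n)^kg\,dt$ and a necessary and sufficient condition for its asymptotic normality. Centered at its mean, the functional is asymptotically normal at the classical rate if and only if the integral in the classical variance formula is finite. If $f$ and $g$ are Lipschitz on the support $[0,1]$ and $f$ and $|f'|$ are bounded away from zero, the classical centering constant is valid when $f'$ is Hölder of order greater than $1/4$, and it can fail at order $1/4$.

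## 1 Introduction

A density on the half-line is non-increasing precisely when its distribution function is concave. Distances between the empirical distribution function $F_n$ and its least concave majorant $\hat F_n$ are therefore natural statistics for testing monotonicity, and one would like to know how they behave throughout the null hypothesis.

Two parts of that hypothesis have been studied. The first consists of smooth densities with a strictly negative derivative. Here Kiefer and Wolfowitz (1976) bounded the supremum distance, and Wang (1994) and Kulikov and Lopuhaä (2006) found the local limit of $n^{2/3}(\hat F_n-F_n)$. Kulikov and Lopuhaä (2004, 2008) proved a central limit theorem for the $L_k$-distance. They assumed that $f$ has compact support, on which it is twice continuously differentiable with $f$ and $|f'|$ bounded away from zero. Durot and Tocquet (2003) treated regression, and Lopuhaä and Musta (2018) treated general cumulative estimators, again with two derivatives and a slope bounded away from zero.

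The second part consists of densities that are constant on some interval of their support. For these, limit distributions at rate $\sqrt n$ were obtained by the delta method; see Beare and Fang (2017), Fang (2019) and Beare (2021). These limits are zero whenever $f$ is strictly decreasing. Fang (2019) also bounded the supremum distance for certain smooth densities with unbounded support. We know of no non-degenerate limit theorem for the $L_k$-distance when a strictly decreasing density has a stationary point, a jump, a singular component or unbounded support.

In this paper we decide, for every non-increasing density and a large class of weights, whether the $L_k$-distance is asymptotically normal. The criterion is a Feller-type condition on a deterministic partition. We also show that the classical rate holds exactly when the integral in the variance formula of Kulikov and Lopuhaä converges, with $f'$ read as the almost everywhere derivative.

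Without assumptions on $f$ there is no common local scale and no uniform mixing rate. We use instead that the $L_k$-functional is a convex function of the underlying path, and that its gradient at a point involves only one segment of the majorant. This gives both variance bounds and, through Ehrhard's inequality, the necessity of our condition.

The main results are in Section 2. Section 3 concerns the explicit centering constant, Section 4 contains examples, and Section 5 contains the proofs.

## 2 Convergence of $L_k$-functionals

Let $X_1,\dots,X_n$ be a sample from a non-increasing, right-continuous density $f$ on $(0,\infty)$ with distribution function $F$. The derivative $f'$ exists almost everywhere. Integrals with respect to $t$ extend over $\{f>0\}$. Let $\hat F_n$ be the least concave majorant of $F_n$ on $[0,\infty)$, fix a real $k\ge1$, and put
$$A_n=n^{2/3}(\hat F_n-F_n),\qquad T_n=\int A_n(t)^kg(t)\,dt .$$
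Write $\mathrm{CM}_Iy$ for the least concave majorant of $y$ on $I$, and $\mathrm D_Iy=\mathrm{CM}_Iy-y$. Let $W$ be two-sided standard Brownian motion, $Z(s)=W(s)-s^2$ and $\zeta=\mathrm D_{\mathbb R}Z$. With $1/0=\infty$, define
$$\mu(g)=E\zeta(0)^k\int\Big(\frac{2f^2}{|f'|}\Big)^{k/3}g\,dt,\qquad \mathcal I(g)=\int\frac{f^{(4k+1)/3}}{|f'|^{(2k+2)/3}}\,g^2\,dt,$$
$$\sigma^2(g)=2^{(2k+5)/3}\,\mathcal I(g)\int_0^\infty\mathrm{cov}\big(\zeta(0)^k,\zeta(s)^k\big)\,ds .$$
Theorem 2.1 of Kulikov and Lopuhaä (2004, 2008) states that
$$n^{1/6}\big(T_n-\mu(g)\big)\to N\big(0,\sigma^2(g)\big)\quad\text{in distribution}\tag{2.1}$$
if $g$ is continuous on $[0,1]$ and

- **(A)** $f$ has support $[0,1]$, is twice continuously differentiable there, and $f$ and $|f'|$ are bounded away from zero there.

We drop (A) entirely and work on the quantile scale. Let $Q=F^{-1}$ on $[0,1)$, and for $0<u<1$ let
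$$\lambda(u)=-\log f(Q(u)),\qquad w_g(u)=g(Q(u))/f(Q(u)).$$
Then $\lambda$ is non-decreasing, and $Q$ is convex with right derivative $e^\lambda$. For an interval $I\subset[0,1]$ with endpoints $a<b$, put $\Delta(I)=\min\{1,\lambda(b-)-\lambda(a+)\}$. Call $I$ *flat* if
$$n|I|\,\Delta(I)^2\le1 .$$
Starting from $[0,1]$, keep bisecting every interval that is not flat. This ends in a finite dyadic partition $\mathcal P_n$, whose members we call *cells*. Subintervals of flat intervals are flat, so a dyadic interval is flat if and only if it lies in a cell. Adaptive bisection goes back to Birman and Solomjak (1967), and Birgé (1989) used partitions adapted to $f$ to bound the risk of the Grenander estimator.

Our condition on the weight is Muckenhoupt's $A_\infty$ condition, in the form given by Hruščev (1984).

- **(G)** $w_g$ is positive and integrable on $(0,1)$, and for some $C$ and all intervals $I\subset[0,1]$,
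$$\frac1{|I|}\int_Iw_g\le C\exp\Big(\frac1{|I|}\int_I\log w_g\Big).$$

The weight $g=f$ satisfies (G) for every $f$. So does any $g$ for which $w_g(u)\asymp u^\alpha(1-u)^\beta$ with $\alpha,\beta>-1$, where $\asymp$ means that the ratio is bounded away from zero and infinity. Define
$$v_I=|I|^{k/2}\int_Iw_g,\qquad s_n^2=\sum_{I\in\mathcal P_n}v_I^2,\qquad v_n^*=\max_{I\in\mathcal P_n}v_I .$$

The argument runs as follows. We replace $F_n$ by a Brownian version (Lemma 5.3), for which the segments of the majorant are not much longer than the nearby cells (Lemma 5.2). The Clark–Ocone formula then bounds the fluctuations of $n^{-k/6}T_n$ by a multiple of $s_n$ (Lemma 5.4). Cutting the domain at a point produces independent pieces at a cost of order $v_n^*$ (Lemma 5.5). Conversely, most cells supply a direction in which the functional has a second difference of order at least $v_I$ (Lemma 5.6), whereas an asymptotically normal convex functional is, on average, nearly affine in each direction (Lemma 5.7).

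**Theorem 2.1** *Let $f$ be any non-increasing density on $(0,\infty)$, let $g$ satisfy (G), and let $k\ge1$. Then $\operatorname{var}T_n\asymp n^{k/3}s_n^2$ as $n\to\infty$, and the following are equivalent.*

- *(a) $v_n^*/s_n\to0$.*
- *(b) $(T_n-ET_n)/\sqrt{\operatorname{var}T_n}\to N(0,1)$ in distribution.*
- *(c) $(T_n-b_n)/c_n\to N(0,1)$ in distribution for some constants $b_n$ and $c_n>0$.*

**Theorem 2.2** *Let $f$ be any non-increasing density on $(0,\infty)$, and let $k\ge1$.*

1. *Let $g$ be measurable with $|g|\le g_0$, where $g_0$ satisfies (G) and $\mathcal I(g_0)<\infty$. Then $ET_n\to\mu(g)$, $n^{1/3}\operatorname{var}T_n\to\sigma^2(g)$, and*
$$n^{1/6}(T_n-ET_n)\to N\big(0,\sigma^2(g)\big)\quad\text{in distribution.}$$
2. *If $g$ satisfies (G) and $\mathcal I(g)=\infty$, then $n^{1/6}(T_n-b_n)$ is not tight for any constants $b_n$.*

**Remark 2.1** Under (A), part 1 applies to every bounded measurable $g$, with $g_0$ constant. We use (2.1) only once, for a single density, to express a constant depending only on $k$ through the covariances of $\zeta^k$.

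## 3 The centering constant

Replacing $ET_n$ by $\mu(g)$ does require smoothness. Kulikov and Lopuhaä (2004, Remark 2.1) state that Hölder continuity of $f'$ of order greater than $1/2$ suffices. We find that the first order term of the bias cancels after integration, which halves this exponent for smooth weights. In this section we assume:

- **(L)** $\{f>0\}=(0,1)$, and on this interval $f$ is Lipschitz, $\inf f>0$ and $\operatorname{ess\,inf}|f'|>0$.

For a function $y$ on $(0,1)$, let
$$\omega(y,h)^2=\frac1h\iint_{|t-t'|\le h}\big(y(t)-y(t')\big)^2\,dt\,dt' .$$

**Theorem 3.1** *Let $k\ge1$.*

1. *Suppose that (L) holds, $g$ is bounded and measurable, and*
$$\omega(f',h)\{\omega(f',h)+\omega(g,h)\}=o(h^{1/2})\quad\text{as }h\downarrow0.\tag{3.1}$$
*Then (2.1) holds.*
2. *There is a density satisfying (L), with $f'$ Hölder of order $1/4$, for which (2.1) fails for every Lipschitz $g$ with $\inf g>0$.*

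**Remark 3.1** Condition (3.1) holds if $f'$ and $g$ are Hölder of order greater than $1/4$. It also holds for all bounded measurable $g$ if $f'$ is Hölder of order $1/2$ or of bounded variation, since then $\omega(f',h)=O(h^{1/2})$ and $\omega(g,h)\to0$. In particular, it holds under (A).

## 4 Examples

**Standard densities.** Theorem 2.2 gives normality at rate $n^{1/6}$ for the exponential density with $g=f$. It does so with $g=1$ for every non-uniform density proportional to $t^{p-1}(1-t)^{q-1}$ on $(0,1)$, where $0<p\le1\le q$. Jumps and singular components are allowed in general, as long as (G) holds and $\mathcal I(g)<\infty$. If $f$ is constant on an interval of its support and (G) holds, then $v_n^*\asymp s_n\asymp1$, so there is no normal limit.

**A stationary point.** Let $f$ have support $[0,1]$ and be absolutely continuous there, with $f\asymp g\asymp1$ and $|f'(t)|\asymp|t-t_0|^\beta$, where $t_0\in[0,1]$ and $\beta>0$. Put $u_0=F(t_0)$ and $r_n=n^{-1/(2\beta+3)}$. The cell $I$ containing $u$ is flat and its parent is not, so $n|I|^3(|I|+|u-u_0|)^{2\beta}\asymp1$. Hence
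$$(v_n^*)^2\asymp r_n^{k+2},\qquad s_n^2\asymp n^{-(k+1)/3}\int_0^1(r_n+|u-u_0|)^{-2\beta(k+1)/3}\,du .$$
There is a transition at $\beta_k=3/(2k+2)$:

- For $\beta<\beta_k$, $T_n$ is asymptotically normal with variance of order $n^{-1/3}$.
- For $\beta=\beta_k$, it is asymptotically normal with variance of order $n^{-1/3}\log n$.
- For $\beta>\beta_k$, no normalization gives a non-degenerate normal limit.

**A singular density.** Let $0<p<1/2$ and $q=1-p$. Let $\lambda$ be the distribution function of the probability measure on $[0,1]$ that divides the mass of each dyadic interval between its halves in the ratio $p:q$. Then $Q(u)=\int_0^ue^\lambda$ defines a strictly decreasing density with $f'=0$ almost everywhere.

Take $g=f$ and allow real $n>0$ in the definition of $\mathcal P_n$. Then $s_n=1$ for $n\le1$, and
$$s_n^2=2^{-(k+2)}\big(s^2_{np^2/2}+s^2_{nq^2/2}\big)\quad\text{for } n>1.$$
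Induction gives $s_n^2\asymp n^{-\tau}$, where $(2/p^2)^\tau+(2/q^2)^\tau=2^{k+2}$. On the other hand $(v_n^*)^2\asymp n^{-\tau_0}$, where $(2/p^2)^{\tau_0}=2^{k+2}$. Since $\tau<\tau_0$, $T_n$ is asymptotically normal, with variance of order $n^{k/3-\tau}$.

## 5 Proofs

Throughout, $g_0$ satisfies (G) and $|g|\le g_0$. We write $w=w_g$, $w_0=w_{g_0}$, $\nu(du)=w_0(u)\,du$ and $\nu_x(r)=\nu([x-r,x+r]\cap[0,1])$. The numbers $v_I,s_n,v_n^*$ are computed from $g_0$.

Positive constants $c,C$ may depend on $f$, the weights, $k$ and the order of a moment. They do not depend on $n$, points or intervals. We write $\|\cdot\|_q$ for the $L_q(P)$-norm and $\operatorname{osc}_Iy=\sup_Iy-\inf_Iy$.

Almost everywhere, $\lambda'=(|f'|/f^2)\circ Q$. Hence
$$\mathcal I(g_0)=\int_0^1\chi^2,\qquad\text{where }\chi=(\lambda')^{-(k+1)/3}w_0 .$$

Let $E$ be a subinterval of $I$ with $|E|=|I|/2$, and let $y=\nu(E)/\nu(I)$. Condition (G) and Jensen's inequality on $E$ and $I\setminus E$ give $1\le2C\sqrt{y(1-y)}$. So $y$ is bounded away from $0$ and $1$. By iteration there are $0<\kappa\le1\le d$ such that
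$$c\,(|I|/|I'|)^d\le\nu(I)/\nu(I')\le C\,(|I|/|I'|)^\kappa\quad\text{for intervals }I\subset I'\subset[0,1].\tag{5.1}$$
Put $m=(d+1)/\kappa$ and $t_I(x)=1+\operatorname{dist}(x,I)/|I|$, and define
$$H(x)=\max_{I\in\mathcal P_n}|I|\,t_I(x)^{-m},\qquad B(x)=H(x)^{(k-1)/2}\,\nu_x(H(x)).$$
The function $H\le1$ is $m$-Lipschitz. Call a cell *small* if $|I|<2/n$. Then
$$\sum_{I\text{ small}}v_I^2\le Cn^{-k}=o(n^{-(k+1)/3}).\tag{5.2}$$

**Lemma 5.1**

1. *$B(x)\le C\max_{I\in\mathcal P_n}v_I|I|^{-1/2}t_I(x)^{-1}$ and $H(x)^{1/2}B(x)\le Cv_n^*$.*
2. *$\int_0^1B^2\,dx\le Cs_n^2$ and $\int H^{(k+1)/2}\,d\nu\le Cs_n$.*
3. *$\liminf n^{(k+1)/3}s_n^2\ge2^{-(k+1)}\mathcal I(g_0)>0$.*
4. *If $\mathcal I(g_0)<\infty$, then $s_n^2\asymp n^{-(k+1)/3}$, $v_n^*/s_n\to0$, and the functions $n^{(k+1)/3}B^2$ are uniformly integrable on $[0,1]$.*

**Proof:** Let $I$ attain the maximum in $H(x)$, and let $t=t_I(x)$. By (5.1),
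$$\nu_x(H(x))\le Ct^{-m\kappa}\nu_x(|I|)\le Ct^{d-m\kappa}\nu(I)=C\nu(I)/t .$$
Since $H(x)\le|I|$, part 1 follows.

The first bound in part 2 follows from part 1 and $\int t_I^{-2}dx\le3|I|$. Next, $\nu\{t_I\le2^j\}\le C2^{jd}\nu(I)$ and $m\ge d+1$, so $\int t_I^{-m}d\nu\le C\nu(I)$. By the Cauchy–Schwarz inequality,
$$\int H^{(k+1)/2}d\nu\le C\sum_Iv_I|I|^{1/2}\le Cs_n .$$

For part 3, let $I_n(u)$ be the cell containing $u$, so that
$$n^{(k+1)/3}s_n^2=\int_0^1\big(n^{1/3}|I_n(u)|\big)^{k+1}\Big(\frac{\nu(I_n(u))}{|I_n(u)|}\Big)^2du .$$
The cells $I_n(u)$ decrease with $n$. If they are eventually constant, the integrand tends to infinity. At almost every other $u$, the last factor tends to $w_0(u)^2$. Moreover $8n|I_n(u)|^3(\lambda'(u)+o(1))^2>1$ there, because the parent of $I_n(u)$ is not flat. Fatou's lemma gives the bound, which is positive since $\lambda'<\infty$ almost everywhere.

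For part 4, let $I$ be a cell that is not small. Then $\Delta(I)<1$, so $|I|^{-1}\int_I\lambda'\le(n|I|^3)^{-1/2}$. By (G) and Jensen's inequality,
$$n^{(k+1)/6}\frac{v_I}{|I|^{1/2}}\le\Big(\frac1{|I|}\int_I\lambda'\Big)^{-(k+1)/3}\frac{\nu(I)}{|I|}\le C\exp\Big(\frac1{|I|}\int_I\log\chi\Big)\le\frac C{|I|}\int_I\chi .\tag{5.3}$$
Thus $n^{(k+1)/3}v_I^2\le C\int_I\chi^2$. Since $\lambda'>0$ almost everywhere, $\lambda$ is strictly increasing and the mesh of $\mathcal P_n$ tends to zero. With (5.2) and part 3, this proves the first two claims.

Finally, part 1, (5.2) and (5.3) give $n^{(k+1)/3}B^2\le C(\chi^*)^2+\rho_n$. Here $\rho_n\ge0$ comes from the small cells and has $\int\rho_n\to0$, and $\chi^*$ is the uncentered Hardy–Littlewood maximal function of $\chi$. Since $\chi^*\in L_2$, uniform integrability follows. ∎

We now introduce the Brownian version. For $0\le a\le u\le b<1$ let
$$\theta=\theta(a,u,b)=\frac{Q(u)-Q(a)}{Q(b)-Q(a)},\qquad\delta(a,u,b)=u-\theta b-(1-\theta)a,$$
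with $\theta=0$ if $a=b$. The number $\delta$ is the height of $F$ above a chord. It is therefore non-negative, and it does not decrease when $[a,b]$ is enlarged. If $I=[a,b]$ has middle third $I'=[x_1,x_2]$, then
$$\tfrac1{12}|I|\,\Delta(I')\le\max_u\delta(a,u,b)\le|I|\,\Delta(I).\tag{5.4}$$
The upper bound is trivial if $\Delta(I)=1$, and otherwise follows from $\theta\ge e^{-\Delta(I)}(u-a)/|I|$. For the lower bound put $y=e^{\lambda(x_1+)}$. Then $Q'\le y$ on the first third, $Q'\ge y$ on the second, and $Q'\ge y(1+\Delta(I'))$ on the last. Hence $\theta(a,x_1,b)\le1/(3+\Delta(I'))$, while $\delta(a,x_1,b)=|I|(1/3-\theta)$.

For a compact interval $J\subset[0,1)$ and $u\in J$, put
$$[\mathrm D^Q_Jy](u)=[\mathrm D_{Q(J)}(y\circ F)](Q(u))=\sup_{a\le u\le b,\ a,b\in J}\{\theta y(b)+(1-\theta)y(a)-y(u)\}.$$
Taking $y(u)=\sqrt n\,u+W(u)$ gives
$$V_J(u)=\sup_{a\le u\le b,\ a,b\in J}\big\{\theta W(b)+(1-\theta)W(a)-W(u)-\sqrt n\,\delta(a,u,b)\big\}.\tag{5.5}$$
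Let $S_J=\int_JV_J^kw\,du$. For $J_n=[0,1-1/n]$ we write $S_n=S_{J_n}$ and $V=V_{J_n}$, with $V=0$ outside $J_n$.

By (5.5), $V_J(u)$ is a non-negative convex function of the path $W$, and depends only on its increments in $J$. It is continuous in $u$ and vanishes at the ends of $J$. We call the closures of the components of $\{V_J>0\}$ *excursion intervals*. On an excursion interval $[a,b]$, the supremum in (5.5) is attained at $(a,b)$. Consequently
$$\sqrt n\max_u\delta(a,u,b)\le\operatorname{osc}_{[a,b]}W.\tag{5.6}$$

Let $R(x)$ be the supremum of the lengths of all intervals $[a,b]\subset[0,1)$ that contain $x$ and satisfy (5.6). Let $\Omega(x)=\operatorname{osc}_{[x-R(x),x+R(x)]}W$. For every $J$, an excursion interval containing $x$ has length at most $R(x)$, and $V_J\le\Omega(x)$ on it.

**Lemma 5.2** *For every $q\ge1$ and $x\in[0,1)$,*
$$\|R(x)\|_q\le CH(x),\qquad\|\Omega(x)\|_q\le CH(x)^{1/2},\qquad\|\nu_x(R(x))\|_q\le C\nu_x(H(x)).$$

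**Proof:** Let $[a,b]\ni x$ have length $r=yH(x)$, with $y\ge24^{m+1}$. Choose a power of two $\ell$ with $2<y^{1/(m+1)}\ell/r\le4$. Then $\ell\le r/6$, so the middle third of $[a,b]$ contains a dyadic interval $I$ of length $\ell$. If $I$ were flat, the cell containing it would give
$$H(x)\ge\ell(1+r/\ell)^{-m}\ge2r(\ell/2r)^{m+1}>2H(x).$$
Hence $\Delta(I)>(n\ell)^{-1/2}$, and (5.4) yields
$$\sqrt n\max_u\delta(a,u,b)\ge\tfrac1{24}r^{1/2}y^{1/(2m+2)} .$$
So if an interval containing $x$ with length in $[r,2r]$ satisfies (5.6), then $\operatorname{osc}_{[x-2r,x+2r]}W$ is at least this large. That has probability at most $C\exp(-cy^{1/(m+1)})$. Summing over $y,2y,4y,\dots$ gives a bound of the same form for $P\{R(x)>yH(x)\}$, which proves the first claim.

The second follows from $P\{\Omega(x)>yH(x)^{1/2}\}\le P\{R(x)>yH(x)\}+Ce^{-cy}$. The third follows from $\nu_x(R)\le C(1+R/H)^d\nu_x(H)$. ∎

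**Lemma 5.3** *The sample and $W$ can be coupled so that, for large $n$,*
$$\|n^{-k/6}T_n-S_n\|_2\le Cn^{-1/6}(\log n)\,s_n .$$

**Proof:** Let $G_n=F_n\circ Q$ and $\hat V=\sqrt n(\hat F_n-F_n)\circ Q$, so that $n^{-k/6}T_n=\int_0^1\hat V^kw$. Put $\varepsilon_n=n^{-1/2}\log n$. We pass from $\hat V$ to $V$ in three steps, using that $\mathrm D_I$ is $2$-Lipschitz in the supremum norm.

First replace $F_n$ by $F_n(\cdot\wedge Q(1-1/n))$. This turns $\hat V$ into $\mathrm D^Q_{J_n}(\sqrt nG_n)$, extended by zero. The change is at most $2n^{-1/2}$ times a binomial$(n,1/n)$ variable.

Next replace $\sqrt nG_n(u)$ by $(\sqrt n-W(1))u+W(u)$. In the coupling of Komlós, Major and Tusnády (1975), their supremum distance exceeds $n^{-1/2}(C\log n+y)$ with probability at most $Ce^{-cy}$.

Finally remove the term $W(1)u$. This changes each expression in braces in (5.5) by $|W(1)|\delta$. Let $\Omega_0=\operatorname{osc}_{[0,1]}W$. If $|W(1)|\le\sqrt n/2$, only pairs $(a,b)$ with $\delta\le2\Omega_0/\sqrt n$ matter in either supremum, since the others give negative values. If $|W(1)|>\sqrt n/2$, all pairs satisfy that bound. The change is therefore at most $2\Omega_0^2/\sqrt n$.

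Thus $\|\sup|\hat V-V|\|_q\le C\varepsilon_n$ for all $q$. By the mean value theorem and Lemma 5.2,
$$\|n^{-k/6}T_n-S_n\|_2\le C\varepsilon_n\Big(\int H^{(k-1)/2}d\nu+\varepsilon_n^{k-1}\Big).$$
By Hölder's inequality and Lemma 5.1, the integral is at most $Cs_n^{(k-1)/(k+1)}$. Since $s_n\ge cn^{-(k+1)/6}$, both terms in parentheses are at most $Cn^{1/3}s_n$. ∎

If $V_J(x)>0$, let $[a,b]$ be the excursion interval containing $x$ and put
$$\Gamma_J(x)=k\int_a^bV_J(u)^{k-1}\big\{\theta(a,u,b)-1_{\{u>x\}}\big\}w(u)\,du .\tag{5.7}$$
Otherwise put $\Gamma_J(x)=0$. Let $\mathcal F_x=\sigma\{W(u):0\le u\le x\}$.

**Lemma 5.4** *For every compact interval $J\subset[0,1)$,*
$$S_J-ES_J=\int_JE[\Gamma_J(x)\mid\mathcal F_x]\,dW(x),\qquad\|S_J-ES_J\|_4^2\le C\int_JB^2\,dx .$$

**Proof:** By linearity we may assume $w\ge0$. Write $S_J=\Psi(W)$. Then
$$|\Psi(y)-\Psi(y')|\le C(\sup|y|+\sup|y'|)^{k-1}\sup|y-y'| .$$
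Apply $\Psi$ to the dyadic linear interpolations of $W$. This gives locally Lipschitz functions of finitely many increments, which converge to $S_J$ in $L_2$ and have Malliavin derivatives bounded in $L_2$. Hence $S_J\in\mathbb D^{1,2}$ (Nualart, 2006, Lemma 1.2.3).

Let $e(u)=\int_0^ue'$ with $e'\in L_2$. For $u$ inside an excursion interval $[a,b]$, use the pair $(a,b)$ in (5.5). This shows that adding $\epsilon e$ to $W$ changes $V_J(u)$ by at least
$$\epsilon\int_a^be'(x)\{\theta(a,u,b)-1_{\{u>x\}}\}\,dx .$$
Where $V_J(u)=0$, it cannot decrease. Convexity of $y\mapsto\max(y,0)^k$ and Fubini's theorem give
$$\Psi(W+\epsilon e)-\Psi(W)\ge\epsilon\int_J\Gamma_Je'\,dx\quad\text{for all }\epsilon\in\mathbb R .$$
For an element of $\mathbb D^{1,2}$, the difference quotients along $e$ converge in probability to the inner product of its Malliavin derivative with $e'$ (Sugita, 1985). Taking both signs of $\epsilon$ shows that this derivative is $\Gamma_J1_J$. The representation is now the Clark–Ocone formula (Nualart, 2006, Proposition 1.3.14).

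Since $|\Gamma_J(x)|\le k\Omega(x)^{k-1}\nu_x(R(x))$, Lemma 5.2 gives $\|\Gamma_J(x)\|_4\le CB(x)$. The moment bound follows from the Burkholder–Davis–Gundy and Minkowski inequalities. ∎

**Lemma 5.5** *Suppose $v_n^*/s_n\to0$. Along any subsequence on which $\operatorname{var}S_n/s_n^2\to\tau^2$, the variable $(S_n-ES_n)/s_n$ converges in distribution to $N(0,\tau^2)$.*

**Proof:** Let $N=\lceil(s_n/v_n^*)^{1/2}\rceil$. Cut $J_n$ at points $x_1<\dots<x_{N-1}$ into intervals $J^1,\dots,J^N$ on which $B^2$ has equal integrals. On $J^i$ we have $0\le V_{J^i}\le V$, with equality outside the excursion intervals of $V$ that contain a cut point. By Lemmas 5.1 and 5.2,
$$\Big\|S_n-\sum_iS_{J^i}\Big\|_2\le\sum_i\big\|\Omega(x_i)^k\nu_{x_i}(R(x_i))\big\|_2\le CNv_n^*=o(s_n).$$
The $S_{J^i}$ are independent, and $\sum_iE(S_{J^i}-ES_{J^i})^4\le Cs_n^4/N$ by Lemma 5.4. Lyapunov's theorem applies. ∎

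For the converse we perturb $W$ inside one cell. Let $I$ be a cell that is not small. Its left half $[a,b]$, of length $\ell$, lies in $J_n$. Let $e_I$ be the tent function on $[a,b]$ with slopes $\pm\ell^{-1/2}$, and put
$$\xi_I=\int e_I'\,dW,\qquad W_I=W-\xi_Ie_I .$$
The $\xi_I$ are independent standard normal variables, and $W_I$ is independent of $\xi_I$. Let $\varphi_I(x)$ be the expectation of $S_n$ evaluated at the path $W_I+xe_I$, so that $E[S_n\mid\xi_I]=\varphi_I(\xi_I)$.

**Lemma 5.6** *Let $g=g_0$. There are $x_0,c>0$ and, for large $n$, a family $\mathcal R_n$ of cells that are not small, with the following properties.*

1. *Every cell outside $\mathcal R_n$ is small or has $v_I\le v_n^*/2$.*
2. *$\varphi_I(x_0)+\varphi_I(-x_0)-2\varphi_I(0)\ge cv_I$ for $I\in\mathcal R_n$.*

*Moreover, $\operatorname{var}S_n\ge cs_n^2$ for large $n$.*

**Proof:** Let $A\ge1$. If $H>A|I|$ throughout a cell $I$, then (5.1) gives $v_I\le CA^{-\kappa}|I|^{1/2}B(x)$ for all $x\in I$. By Lemma 5.1 we can fix $A$ so large that these cells have $v_I\le v_n^*/2$ and contribute at most half of $s_n^2$. Let $\mathcal R_n$ consist of the remaining cells that are not small. Then part 1 holds, and $\sum_{\mathcal R_n}v_I^2\ge s_n^2/3$ for large $n$ by (5.2). On each $I\in\mathcal R_n$ we have $H\le(A+m)|I|$.

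Let $I\in\mathcal R_n$, and let $u$ lie in the middle half $K$ of $[a,b]$. Then $e_I(u)\ge\sqrt\ell/4$, and $\sqrt n\,\delta(a,u,b)\le\sqrt\ell$ by (5.4). Write $V(u;y)$ for $V(u)$ evaluated at the path $y$. Since $W_I$ is centered, (5.5) and Jensen's inequality give
$$EV(u;W_I-xe_I)^k\ge(x/4-1)^k\ell^{k/2}\quad\text{for }x\ge4 .$$
By the conditional Jensen inequality and Lemma 5.2,
$$EV(u;W_I)^k\le EV(u;W)^k\le C\ell^{k/2}.$$
For $u\notin K$, the second difference of $x\mapsto EV(u;W_I+xe_I)^k$ is non-negative by convexity. Hence
$$\varphi_I(x)+\varphi_I(-x)-2\varphi_I(0)\ge\{(x/4-1)^k-C\}\,\ell^{k/2}\nu(K).$$
Since $\nu(K)\ge c\nu(I)$, part 2 follows.

The even part $\bar\varphi_I$ of $\varphi_I$ is convex. So it is non-decreasing on $[0,\infty)$, and $\bar\varphi_I(2x_0)-\bar\varphi_I(x_0)\ge cv_I/2$. Comparing the events $\{|\xi_I|\le x_0\}$ and $\{|\xi_I|\ge2x_0\}$ gives
$$\operatorname{var}\varphi_I(\xi_I)\ge\operatorname{var}\bar\varphi_I(\xi_I)\ge c'v_I^2 .$$
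As the $\xi_I$ are independent, Bessel's inequality gives $\operatorname{var}S_n\ge\sum_{\mathcal R_n}\operatorname{var}\varphi_I(\xi_I)\ge c's_n^2/3$. ∎

We need the inequality of Ehrhard (1983); see also Bogachev (1998, Section 4.2). Let $\gamma$ be a centered Gaussian measure on a separable Banach space, and let $\Phi$ be the standard normal distribution function. For non-empty closed convex sets $E_0,E_1$, $0<t<1$, and a Borel set $E\supset(1-t)E_0+tE_1$,
$$\Phi^{-1}(\gamma(E))\ge(1-t)\Phi^{-1}(\gamma(E_0))+t\,\Phi^{-1}(\gamma(E_1)).$$
Its use for sublevel sets of convex functions is familiar from Paouris and Valettas (2018). Fernández-Unzueta, Melbourne and Palafox-Castillo (2025) show that a convex function of a Gaussian vector is Gaussian only if it is affine. The next lemma is an asymptotic form of that fact.

**Lemma 5.7** *Let $\Psi_n$ be continuous convex functions on $\mathbb R\times C[0,1]$. Let $\xi$ be standard normal, and let $Y_n$ be centered Gaussian elements of $C[0,1]$ independent of $\xi$. Suppose that $\Psi_n(\xi,Y_n)$ is bounded in $L_2$ and converges in distribution to $N(0,1)$. Then $\varphi_n(x)=E\Psi_n(x,Y_n)$ satisfies $\varphi_n(x)+\varphi_n(-x)-2\varphi_n(0)\to0$ for every $x$.*

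**Proof:** Define
$$\psi_n(x,y)=\min\{z:P(\Psi_n(x,Y_n)\le z)\ge\Phi(y)\}.$$
Ehrhard's inequality, applied to the sets $\{\Psi_n(x,\cdot)\le\psi_n(x,y)\}$, shows that $\psi_n$ is convex on $\mathbb R^2$. If $\eta$ is an independent standard normal variable, then $\psi_n(x,\eta)$ has the law of $\Psi_n(x,Y_n)$.

The convex functions $\psi_n$ are therefore bounded in $L_2$ of the standard Gaussian measure on $\mathbb R^2$. Hence every subsequence has a further subsequence that converges, locally uniformly and in $L_1$ of that measure, to a convex function $\psi$. The variable $\psi(\xi,\eta)$ is standard normal.

Since $\psi$ lies above its tangent planes, comparison of upper tails gives $|\nabla\psi|\le1$ almost everywhere. The Gaussian Poincaré inequality now reads
$$1=\operatorname{var}\psi(\xi,\eta)\le E|\nabla\psi(\xi,\eta)|^2\le1 .$$
By the Hermite expansion, equality forces $\psi$ to be affine. Thus the convex functions $\varphi_n$ converge locally in $L_1$, and hence pointwise, to the affine function $E\psi(\cdot,\eta)$. ∎

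**Proof of Theorem 2.1:** Take $g_0=g$. Lemmas 5.1, 5.4 and 5.6 give $\operatorname{var}S_n\asymp s_n^2$ and show that $\Xi_n=(S_n-ES_n)/\sqrt{\operatorname{var}S_n}$ is bounded in $L_4$. By Lemma 5.3, $\operatorname{var}T_n\asymp n^{k/3}s_n^2$ and
$$\big\|(T_n-ET_n)/\sqrt{\operatorname{var}T_n}-\Xi_n\big\|_2\to0.\tag{5.8}$$
In particular, every subsequential limit law of the standardized $T_n$ has mean zero and variance one. By convergence of types, (b) and (c) are equivalent. Lemma 5.5 shows that (a) implies (b).

Suppose that (b) holds and $v_n^*\ge\rho s_n$ along a subsequence, with $\rho>0$. By (5.2), a cell $I$ with $v_I=v_n^*$ is eventually not small, so it belongs to $\mathcal R_n$. Regard $\Xi_n$ as a convex function of $(\xi_I,W_I)$. By Lemma 5.6, the second difference of its conditional mean at $x_0$ is at least $c\rho$. This contradicts Lemma 5.7. ∎

Theorem 2.2 requires one more lemma, in which only differentiability at a single point is used.

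**Lemma 5.8** *If $\mathcal I(g_0)<\infty$, then $n^{k/6}ES_n\to\mu(g)$ and $n^{(k+1)/3}\operatorname{var}S_n\to\gamma_k\mathcal I(g)$, where $\gamma_k$ depends only on $k$.*

**Proof:** We start with two almost sure properties of $Z$. First, $\zeta(0)>0$, because $\limsup_{s\downarrow0}W(s)/s=\infty$.

Second, no line above $Z$ touches it at three points. To see this, take disjoint compact rational intervals $K_1<K_2<K_3$. Let $\Theta$ be the maximum over $s\in K_2$ of $Z(s)$ minus the highest value at $s$ of a chord of $Z$ from $K_1$ to $K_3$. Contact in all three intervals forces $\Theta=0$. Take a Cameron–Martin direction that equals one constant on $K_1\cup K_3$ and a larger constant on $K_2$. Then $\Theta$ is strictly increasing in the corresponding Gaussian coordinate, so $P(\Theta=0)=0$.

Fix a Lebesgue point $x\in(0,1)$ of $w$ and $w_0$ with $0<\lambda'(x)<\infty$; almost every $x$ qualifies. Let $h=(2/\lambda'(x))^{2/3}n^{-1/3}$. We may realize
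$$\tilde W(s)=h^{-1/2}\{W(x+hs)-W(x)\}$$
as the same two-sided Brownian motion for all $n$, and we define $Z$ and $\zeta$ from $\tilde W$.

By (5.4) and the monotonicity of $\delta$, every interval $[a,b]\ni x$ has $\max_u\delta\ge c_x(b-a)^2$, with $c_x>0$. Hence
$$R(x)\le h\varrho,\qquad\varrho=\sup\{s:c_x's^2\le\operatorname{osc}_{[-s,s]}\tilde W\},\tag{5.9}$$
for some $c_x'>0$. The variable $\varrho$ does not depend on $n$, and both $\varrho$ and $\operatorname{osc}_{[-\varrho,\varrho]}\tilde W$ have all moments.

Put $Q_n(s)=\{Q(x+hs)-Q(x)\}/(he^{\lambda(x)})$. Then $Q_n(s)=s+\lambda'(x)hs^2/2+o(h)$ locally uniformly. Therefore
$$Z_n(s):=\tilde W(s)+\sqrt{nh}\,\{s-Q_n(s)\}\to Z(s)$$
locally uniformly. Affine functions of $Q$ do not affect $\mathrm D^Q_J$. So $h^{-1/2}V(x+hs)$ is the gap between the curve $(Q_n(s),Z_n(s))$ and its concave majorant over $x+hs\in J_n$.

Let $x+h[\alpha_n,\beta_n]$ be the excursion interval containing $x$, with $\alpha_n=\beta_n=0$ if $V(x)=0$. There are affine functions $l_n$ with $l_n\circ Q_n\ge Z_n$ on the rescaled $J_n$, with equality at $\alpha_n$ and $\beta_n$. These points are bounded by (5.9). Evaluation at $\alpha_n$ and $\alpha_n\pm1$ then bounds the coefficients of $l_n$.

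Any subsequential limit is a line above $Z$ that touches it at points $\alpha\le0\le\beta$. By the two properties above, $[\alpha,\beta]$ must be the excursion interval of $\zeta$ containing zero. So, almost surely, $\alpha_n\to\alpha$ and $\beta_n\to\beta$, and the rescaled gap converges uniformly to $\zeta$ between these points. It follows that $h^{-1/2}V(x)\to\zeta(0)$ and, by (5.7),
$$h^{-(k+1)/2}\Gamma_{J_n}(x)\to w(x)\Gamma_*,\qquad\Gamma_*=k\int_\alpha^\beta\zeta(s)^{k-1}\Big\{\frac{s-\alpha}{\beta-\alpha}-1_{\{s>0\}}\Big\}ds .$$
Since $\sup_{r>0}\nu_x(r)/r<\infty$, (5.9) shows that both limits hold in every $L_q$.

By independence of increments, conditioning $\Gamma_{J_n}(x)$ on $\mathcal F_x$ is the same as conditioning on $\mathcal G=\sigma\{\tilde W(s):s\le0\}$. Thus
$$n^{(k+1)/3}E\big(E[\Gamma_{J_n}(x)\mid\mathcal F_x]^2\big)\to(2/\lambda'(x))^{(2k+2)/3}w(x)^2\,E\big(E[\Gamma_*\mid\mathcal G]^2\big).$$
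The left side is at most $Cn^{(k+1)/3}B(x)^2$, which is uniformly integrable by Lemma 5.1. Lemma 5.4 and the Itô isometry give the limit of the variance.

Similarly, $n^{k/6}EV(x)^k\to(2/\lambda'(x))^{k/3}E\zeta(0)^k$. The left side is at most $C(n^{1/3}H(x))^{k/2}$, which is bounded in $L_{(k+1)/k}(\nu)$ by Lemma 5.1. Integration against $w$ gives the limit of the mean. ∎

**Proof of Theorem 2.2:** Lemmas 5.1, 5.3, 5.5 and 5.8 prove part 1 with $\gamma_k\mathcal I(g)$ in place of $\sigma^2(g)$. Comparison with (2.1) for $f(t)=3/2-t$ and $g=1$ on $[0,1]$ gives
$$\gamma_k=2^{(2k+5)/3}\int_0^\infty\mathrm{cov}(\zeta(0)^k,\zeta(s)^k)\,ds .$$

In part 2, Theorem 2.1 and Lemma 5.1 give $n^{1/3}\operatorname{var}T_n\to\infty$. If $n^{1/6}(T_n-b_n)$ were tight, every subsequential limit of the standardized $T_n$ would be degenerate. By (5.8), these limits have variance one. ∎

It remains to study the mean under (L), with $g$ bounded and $g_0$ constant. Now $\lambda$ is Lipschitz, and we may assume that $p=\lambda'$ takes values in an interval $[p_0,p_1]\subset(0,\infty)$. Put
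$$h=n^{-1/3},\quad N=\lceil n^{1/20}\rceil,\quad U=[2Nh,1-2Nh],\quad M(z)=(2/z)^{k/3}E\zeta(0)^k .$$
Then $\mu(g)=\int_0^1M(p)w$ and $N^3h=o(h^{1/2})$.

**Lemma 5.9** *There are functions $K_j(z,s)$, $j\ge1$, $z\in[p_0,p_1]$, even in $s$ and zero for $|s|>j$, whose supremum norms and Lipschitz constants in $z$ are at most $Ce^{-cj^3}$, with the following property. Uniformly over measurable $z:[0,1]\to[p_0,p_1]$,*
$$\Big|ET_n-\int_0^1M(z(u))w(u)\,du-\sum_{j\le N}\mathcal L_j\Big|\le C\sum_{j\le N}e^{-cj^3}\mathcal Q_j+o(h^{1/2}),$$
*where $\eta_u(s)=p(u+hs)-z(u)$ and*
$$\mathcal L_j=\int_U\int_{-j}^jK_j(z(u),s)\,\eta_u(s)\,w(u)\,ds\,du,\qquad\mathcal Q_j=\int_U\int_{-j}^j\Big(\int_0^s\eta_u\Big)^2ds\,du .$$

**Proof:** By Lemma 5.3, $ET_n=\int n^{k/6}EV(u)^kw(u)\,du+O(h\log n)$. All cells have length $O(h)$, so $H\le Ch$ and $n^{1/6}V(u)$ has uniformly bounded moments. The complement of $U$ thus contributes $O(Nh)$.

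Let $u\in U$ and $J=[u-Nh,u+Nh]$. Then $V(u)=V_J(u)$ unless $R(u)>Nh$, which has probability $O(N^{-q})$ for every $q$.

For $a\le u\le b$ in $J$ with $a<b$, put $\theta_0=(u-a)/(b-a)$. Let $\vartheta\ge0$ be the tent function for which $\theta_0y(b)+(1-\theta_0)y(a)-y(u)=\int_a^b\vartheta y''$. We have $Q''=Q'p$, and $Q'$ varies on $J$ by a factor $1+O(Nh)$. Hence $\theta=\theta_0+O(Nh)$ and
$$\delta(a,u,b)=\frac{b-a}{Q(b)-Q(a)}\int_a^b\vartheta\,Q'p=\int_a^b\vartheta p+O(N^3h^3).$$
Substituting in (5.5) and rescaling gives, uniformly in $u\in U$,
$$n^{k/6}EV(u)^k=E[\mathrm D_{[-N,N]}(W-P_1)](0)^k+O(N^3h).\tag{5.10}$$
Here $P_\tau$, for $0\le\tau\le1$, is defined by $P_\tau(0)=P_\tau'(0)=0$ and $P_\tau''=z(u)+\tau\eta_u$. Note that $P_\tau''\ge p_0$.

Let
$$\Psi_j(y)=[\mathrm D_{[-j,j]}y](0)^k-[\mathrm D_{[1-j,j-1]}y](0)^k,\qquad\phi_j(\tau)=E\Psi_j(W-P_\tau).$$
The main term in (5.10) is $\sum_{j\le N}\phi_j(1)$. Put $\Omega_j=\operatorname{osc}_{[-j,j]}W$. If $\Psi_j(W-P_\tau)\ne0$, the excursion interval around zero on $[-j,j]$ is longer than $j-1$. Evaluation at its midpoint shows that the event $E_j=\{\Omega_j\ge p_0(j-1)^2/8\}$ occurs. Hence
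$$0\le\Psi_j(W-P_\tau)\le\Omega_j^k1_{E_j},\qquad P(E_j)\le Ce^{-cj^3}.\tag{5.11}$$
Since $P_0$ is a parabola, (5.11) applies to it for all $j$. By Brownian scaling, $\sum_{j\le N}\phi_j(0)=M(z(u))+O(e^{-cN^3})$.

Define
$$X=\int_{-j}^j\Big(\int_0^s\eta_u\Big)dW(s)=\int_{-j}^j\eta_u(s)\{W(j\operatorname{sgn}s)-W(s)\}\,ds .$$
The Cameron–Martin formula gives
$$\phi_j'(0)=-E[\Psi_j(W-P_0)X],\qquad\phi_j''(\tau)=E[\Psi_j(W-P_\tau)(X^2-EX^2)].$$
By (5.11), $|\phi_j''|\le Ce^{-cj^3}EX^2$. Also $\phi_j'(0)=\int K_j(z(u),s)\eta_u(s)\,ds$, where
$$K_j(z,s)=E\big[\Psi_j\big(W-\tfrac z2(\cdot)^2\big)\{W(s)-W(j\operatorname{sgn}s)\}\big]1_{\{|s|\le j\}} .$$
Time reversal shows that $K_j$ is even in $s$, and (5.11) bounds its size. Changing $z$ to $z'$ changes $\Psi_j$ by at most $Cj^2|z-z'|\Omega_j^{k-1}1_{E_j}$, which gives the Lipschitz bound. Apply Taylor's formula to each $\phi_j$, sum over $j\le N$, and integrate against $w$. ∎

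**Proof of Theorem 3.1:** By Theorem 2.2, (2.1) is equivalent to $ET_n-\mu(g)=o(h^{1/2})$.

For part 1, put $\rho(r)=\omega(p,r)\{\omega(p,r)+\omega(w,r)\}$. Since $Q$ is bi-Lipschitz and $1/f$ is Lipschitz,
$$\omega(p,r)\le C\{\omega(f',Cr)+r\},\qquad\omega(w,r)\le C\{\omega(g,Cr)+r\}.$$
Hence $\rho(r)=o(r^{1/2})$ as $r\downarrow0$. As $\rho$ is bounded, $\rho(r)\le Cr^{1/2}$ for all $r$.

Take $z=p$ in Lemma 5.9. The Cauchy–Schwarz inequality gives $\mathcal Q_j\le2j^3\rho(jh)$. In $\mathcal L_j$, substitute $u'=u+hs$ and extend the integral to $[0,1]^2$, at a cost $O(je^{-cj^3}Nh)$. Because $K_j$ is even, the resulting integral equals
$$\frac1{2h}\iint\Big\{K_j\big(p(u),\tfrac{u'-u}h\big)w(u)-K_j\big(p(u'),\tfrac{u'-u}h\big)w(u')\Big\}\{p(u')-p(u)\}\,du\,du' .$$
Its absolute value is at most $Cje^{-cj^3}\rho(jh)$. By dominated convergence, $\sum_jj^3e^{-cj^3}\rho(jh)=o(h^{1/2})$. This proves part 1.

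For part 2, let $b_1=2^8$, $b_{i+1}=2^{b_i}$ and
$$p(u)=2+\sum_{i\ge1}b_i^{-1/4}\cos(2\pi b_iu).$$
Then $1\le p\le3$. The function $p$ is Hölder of order $1/4$, since $\sum_ib_i^{-1/4}\min(1,b_ir)\le Cr^{1/4}$. Let $\lambda$ be the primitive of $p$ with $\int_0^1e^\lambda=1$, and let $Q(u)=\int_0^ue^\lambda$. The corresponding density satisfies (L), and $f'=-f^2\,(p\circ F)$ is Hölder of order $1/4$. The weight $w$ is Lipschitz and bounded away from zero.

Fix $A\ge1$, take $n=\lfloor(b_i/A)^3\rfloor$, and let $i\to\infty$. Put $\epsilon=b_i^{-1/4}$. Then $hb_i\ge A$ and $\epsilon^2\sim(h/A)^{1/2}$. Let $z$ be $p$ with all terms of index at least $i$ removed. Its Lipschitz constant is $O(\log b_i)$. So for $|s|\le j$,
$$\eta_u(s)=\epsilon\cos(2\pi b_i(u+hs))+O(jh\log b_i),\qquad\Big|\int_0^s\eta_u\Big|\le\frac\epsilon A+O(j^2h\log b_i).$$
Integration by parts in $u$ gives $\mathcal L_j=O(j^2e^{-cj^3}h\log b_i)$. Lemma 5.9 now yields
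$$\Big|ET_n-\int_0^1M(z)w\Big|\le CA^{-2}\epsilon^2+o(\epsilon^2).$$
On the other hand, $M''\ge c$ on $[1,3]$, so
$$\mu(g)-\int_0^1M(z)w\ge\int_0^1M'(z)(p-z)w+c\int_0^1(p-z)^2=\tfrac c2\epsilon^2+o(\epsilon^2),$$
where the linear term is again handled by integration by parts. The constants $c$ and $C$ do not depend on $A$. Taking $A$ large gives $\limsup n^{1/6}(\mu(g)-ET_n)>0$, so (2.1) fails. ∎
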